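\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[round]{natbib}

\def \C {\mathbb{C}}
\def \R {\mathbb{R}}
\def \Z {\mathbb{Z}}
\def \E {\mathrm{E}}
\def \V {\mathcal{V}}
\def \P {\mathcal{P}}
\def \Rt {\mathcal{R}}
\def \Lt {\mathcal{L}}
\def \Et {\mathcal{E}}
\def \Bt {\mathcal{B}}
\def \St {\mathcal{S}}
\def \Zt {\mathcal{Z}}
\def \ph {\widehat{p}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\begin{document}

\title{Sharp Threshold Analysis for Determining a Pure Quantum State from Its Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many sites the marginals of a typical $n$-site pure quantum state must cover in order to identify it. A parameter count of Linden and Wootters (2002) shows that a fraction $\alpha_q$ of the sites is necessary, where $q$ is the local dimension and $\alpha_2\approx 0.189$, whereas the sufficient conditions known to us require half of the sites. We prove that for fixed $q$ the count is \emph{sharp} up to $O(\log n)$ sites. Above this threshold, almost every pure state is determined among pure states, and all but an exponentially small fraction are determined among all states, pure or mixed. The latter are also unique ground states of Hamiltonians with the same locality, bounded norm and a constant gap, and their recovery obeys a relative error bound. The proof treats the question as matrix completion with a deterministic set of observations, and rests on a bound for the energy of a dual certificate.
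\end{abstract}

\section{Introduction}
The marginal uniqueness problem asks when a multipartite quantum state can be reconstructed from the states of its subsystems \citep{LPW02,LW02}. It measures how much information is held in correlations of high order. It also governs tomography from few-body measurements \citep{Chen13} and limits the possible ground states of few-body Hamiltonians \citep{HG16}.

Consider $n$ sites of dimension $q\geq 2$, and let $d=q^n$. A state is a positive semidefinite $d\times d$ matrix of unit trace, and it is pure if it equals $\psi\psi^*$ for a unit vector $\psi\in(\C^q)^{\otimes n}$. Its $k$-body marginals are its partial traces onto all sets of $k$ sites. Let $\V_k$ be the span of the operators that act on at most $k$ sites, and let $\P_k$ be the orthogonal projection onto $\V_k$. Two states have the same $k$-body marginals exactly when they have the same image under $\P_k$. Reconstruction is therefore the completion problem
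\begin{equation}\label{eqn:feas}
\textrm{find } B\succeq 0 \quad \textrm{such that}\quad \P_k(B)=\P_k(\psi\psi^*).
\end{equation}
We say that $\psi$ is \emph{determined among all states} if $\psi\psi^*$ is the only solution of (\ref{eqn:feas}), and \emph{determined among pure states} if it is the only solution of rank one.

\citet{LW02} asked how large $k$ must be for a generic $\psi$. The dimension of $\V_k$ is
\[
m_k=\sum_{j=0}^k\binom{n}{j}(q^2-1)^j .
\]
The marginals supply $m_k-1$ real numbers, and a pure state has $2d-2$ parameters. So $k$ must be at least
\begin{equation}\label{eqn:k0}
k_0=\min\{k: m_k\geq 2d-1\}=\alpha_q n+O(\log n),
\end{equation}
where $\alpha_q$ is the root in $(0,1/2)$ of
\begin{equation}\label{eqn:alpha}
-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)+\alpha\log(q^2-1)=\log q .
\end{equation}
For example, $\alpha_2\approx0.189$ and $\alpha_3\approx0.255$. In the other direction, \citet{LW02} proved that about $2n/3$ sites suffice, and \citet{JL05} reduced this to just over $n/2$. To our knowledge, no later result goes below one half for large $n$, even among pure states. One half is a natural barrier: below it, every marginal of a typical state has full rank and is close to maximally mixed \citep{Page93}.

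In this paper we show that the parameter count gives the true threshold. Our starting point is an idea of \citet{Zhang15} in matrix completion. They observed that a dual certificate, usually judged by its spectral norm alone, also has small \emph{energy}: its inner product with any matrix is controlled by the observed part of that matrix. With the optimality condition of regularized least squares, this gave them a relative error bound. We need the energy bound already to build the certificate. The observations in (\ref{eqn:feas}) are not random, so we split the state into independent blocks, and use that independence to convert a bound on energy into a bound on spectral norm. For fixed $q$, large $n$ and $k\geq k_0+10\log n$, we obtain the following.
\begin{compactitem}
\item All pure states outside a set of measure $O(e^{-n})$ are determined among all states. Each of them is the unique ground state of a Hamiltonian in $\V_k$ with norm at most $3$ and gap at least $1/15$.
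\item All pure states outside a set of measure \emph{zero} are determined among pure states.
\item For $k\leq 2n/3$, the infidelity of the reconstruction is at most a constant times the error in the marginals, measured relative to their typical size. The constant does not depend on $n$.
\end{compactitem}
For $k<k_0$, almost no pure state is determined in either sense.

\medskip\noindent\textbf{Notations} We write $X^*$ for the adjoint, $\langle X,X'\rangle=\tr(X^*X')$, and $\|X\|$ and $\|X\|_F$ for the spectral and Frobenius norms. For a random matrix, $\|X\|_{L^n}=(\E\|X\|^n)^{1/n}$. Logarithms are natural. The letter $C$ denotes constants that depend only on $q$ and may change from line to line, and $o(1)$ refers to $n\to\infty$ with $q$ fixed.

\section{Related Work}
Two lines of research are relevant to (\ref{eqn:feas}).

\subsection{States Determined by Their Marginals}
\citet{LPW02} showed that almost every pure state of three qubits is determined among all states by its two-body marginals. The bounds of \citet{LW02} and \citet{JL05} extend this to $n$ sites. Among pure states, \citet{Diosi04} showed that two of the two-party marginals of a generic tripartite state suffice. \citet{WHG17} proved that two-body marginals suffice for four sites, and \citet{ZSZ24} proved that four marginals on $n/2$ sites suffice for even $n$. The distinction between the two kinds of uniqueness is studied by \citet{Chen13}.

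A pure state is called $k$-uniform if all its $k$-body marginals are maximally mixed. Such states are quantum codes of rate zero \citep{Scott04}, and (\ref{eqn:alpha}) is also the equation for the quantum Gilbert--Varshamov distance at rate zero \citep{CRSS97}.

\subsection{Matrix Completion}
Dual certificates for matrix completion go back to \citet{CR09}. The golfing scheme \citep{Gross11,Recht11} builds a certificate in rounds, each of which corrects the current residual with a fresh batch of random observations. It shows that a pure state of $n$ qubits is determined by $O(d\log^2 d)$ uniformly random Pauli coefficients \citep{GLFBE10}, and \citet{Liu11} proved a restricted isometry property for such measurements. Recent work attains the optimal order of sample complexity for randomly sampled entries \citep{Hariri26,Yan26}. Deterministic patterns of entries are treated by \citet{BJ14}, under a spectral gap and a strengthened incoherence condition.

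For an $n_1\times n_2$ matrix with an incoherent rank-$r$ part and a random sample $\Omega$ of entries, \citet{Zhang15} proved that the golfing certificate $Y$ satisfies
\begin{equation}\label{eqn:zhang}
|\langle Y,X\rangle|^2\leq O\left(\frac{n_1n_2\,r\log(n_1+n_2)}{|\Omega|}\right)\sum_{(i,j)\in\Omega}X_{ij}^2\quad\textrm{for all } X.
\end{equation}
Their proof bounds the energy of each round by the quadratic form of the sampling operator on the tangent space. Inequalities (\ref{eqn:Y:energy}) and (\ref{eqn:Z:energy}) below are counterparts of (\ref{eqn:zhang}), and the proof of Theorem~\ref{thm:relative} follows their use of the optimality condition.

\section{Our Results}
We state the guarantees first and then set them beside earlier work.

\subsection{Theoretical Guarantees}
Write $m=m_k$, and measure the observed part of a matrix by the seminorm
\[
\|X\|_{(k)}=\frac{d}{\sqrt m}\,\|\P_k(X)\|_F .
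\]
A uniformly random unit vector satisfies $\E|\psi^*X\psi|^2=\|X\|_F^2/(d(d+1))$ for traceless $X$. Hence
\begin{equation}\label{eqn:scale}
\E\|\psi\psi^*\|_{(k)}^2=\frac dm\left(1+\frac{m-1}{d+1}\right),
\end{equation}
which tends to $1$ when $m/d\to\infty$. An error in this seminorm is thus an error relative to the typical size of the data.

\subsubsection{A General Result}
All our guarantees come from the following certificate.

\begin{thm}\label{thm:main}
For every $q\geq2$ there are constants $n_0$, $C$ and $\kappa$ with the following property. Assume $n\geq n_0$,
\begin{equation}\label{eqn:cond}
k\leq 2n/3\quad\textrm{and}\quad m_k\geq n^4 d .
\end{equation}
Let $\psi$ be a uniformly random unit vector in $\C^d$. With probability at least $1-Ce^{-n}$, there is a Hermitian $Y\in\V_k$ such that
\begin{align}
&Y\psi=\psi,\qquad \tfrac1{15}(I-\psi\psi^*)\preceq I-Y\preceq 3I, \label{eqn:Y:gap}\\
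&|\langle Y,X\rangle|\leq\kappa\|X\|_{(k)}\quad\textrm{for all } X\in\C^{d\times d}. \label{eqn:Y:energy}
\end{align}
\end{thm}

By (\ref{eqn:Y:gap}), $H=I-Y$ is a Hamiltonian in $\V_k$ whose unique ground state is $\psi$. Since $m_k$ grows geometrically in $k$, the factor $n^4$ in (\ref{eqn:cond}) costs only logarithmically many sites.

\begin{cor}\label{cor:threshold}
Fix $q$ and let $n$ be sufficiently large.
\begin{compactenum}[(i)]
\item If $k\geq k_0+10\log n$, a uniformly random pure state is determined among all states by its $k$-body marginals with probability at least $1-Ce^{-n}$.
\item If $k<k_0$, almost every pure state shares its $k$-body marginals with infinitely many other pure states.
\end{compactenum}
\end{cor}

Part (ii) is the count of \citet{LW02}, included for completeness. When the competitors are pure, the exceptional set in part (i) can be taken to be null.

\begin{thm}\label{thm:generic}
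Fix $q$, let $n$ be sufficiently large, and let $k\geq k_0+10\log n$. Then almost every pure state is determined among pure states by its $k$-body marginals.
\end{thm}

\subsubsection{A Result with Relative Error Bounds}
Now suppose that we observe $\P_k(A)$ for a Hermitian $A$ that is only close to a multiple of $\psi\psi^*$. The difference may contain a mixed component of full rank as well as measurement errors. A natural estimate is a solution $B_*$ of
\begin{equation}\label{eqn:opt}
\min_{B\succeq0}\quad \frac12\|B-A\|_{(k)}^2+\lambda\tr(B).
\end{equation}

\begin{thm}\label{thm:relative}
Suppose that $\psi$ admits a Hermitian $Y\in\V_k$ satisfying (\ref{eqn:Y:gap}) and (\ref{eqn:Y:energy}). Then every state $\sigma$ obeys
\begin{equation}\label{eqn:fidelity}
1-\psi^*\sigma\psi\leq15\kappa\,\|\sigma-\psi\psi^*\|_{(k)} .
\end{equation}
Moreover, let $A$ be Hermitian, $\tau\geq0$ and $\varepsilon=\|A-\tau\psi\psi^*\|_{(k)}$. For every $\lambda>0$,
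\begin{equation}\label{eqn:relative}
\big(\tr(B_*)-\psi^*B_*\psi\big)+|\tr(B_*)-\tau|\leq\frac{5(\varepsilon+\kappa\lambda)^2}{\lambda}.
\end{equation}
\end{thm}

The choice $\lambda=\varepsilon/\kappa$ makes the right side of (\ref{eqn:relative}) equal to $20\kappa\varepsilon$. The matrices $\sigma$ and $A$ may depend on $\psi$ in any way. Inequality (\ref{eqn:fidelity}) is optimal up to its constant. Indeed, the state $(1-t)\psi\psi^*+tI/d$ has infidelity $t(1-1/d)$ and lies within $t\|\psi\psi^*\|_{(k)}$ of $\psi\psi^*$, which is typically $O(t)$ by (\ref{eqn:scale}).

\subsection{Comparisons}\label{sec:com}
The table lists the leading order of $k$ for $n$ qubits.
\begin{center}
\begin{tabular}{llll}
\hline
Result & $k$ & Competitors & Exceptional set\\
\hline
\citet{LW02} & $2n/3$ & all states & null\\
\citet{JL05} & $n/2$ & all states & null\\
\citet{ZSZ24} & $n/2$ & pure states & null\\
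Theorem~\ref{thm:generic} & $\alpha_2n\approx0.189n$ & pure states & null\\
Corollary~\ref{cor:threshold} & $\alpha_2n\approx0.189n$ & all states & measure $O(e^{-n})$\\
\hline
\end{tabular}
\end{center}
The constant in the last two rows cannot be lowered. The earlier theorems have two advantages: they apply to small $n$, and they need only a few marginals. The second advantage cannot survive at a fraction below one half, because each marginal has fewer than $q^{2k}$ parameters and so at least $q^{n-2k}$ marginals are necessary.

\citet{JL05} also state that fewer than half of the sites are insufficient to describe almost all states. Counting confirms this when $n$ is fixed and $q$ is large. Corollary~\ref{cor:threshold} shows that, when $q$ is fixed and $n$ is large, the statement cannot be read as saying that typical states are undetermined.

We do not claim that the exceptional set in the last row is null. If $\psi_0$ is $k$-uniform, then $\P_k(\psi\psi^*)$ is positive definite for all $\psi$ near $\psi_0$, and is a mixed state with the same marginals as $\psi$. A null exceptional set would therefore prove that the Gilbert--Varshamov bound is asymptotically tight for $k$-uniform states of qubits, which as far as we know is open.

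The guarantees of \citet{GLFBE10} and \citet{Liu11} do not apply to (\ref{eqn:feas}). A uniformly random Pauli operator acts on about $3n/4$ sites. Furthermore, $\P_k$ has no restricted isometry property for any $k<n$, because the orthogonal states $(e_0^{\otimes n}\pm e_1^{\otimes n})/\sqrt2$ have the same marginals.

Our results do not make the reconstruction experimentally cheap. The individual correlations of a random state have size about $d^{-1/2}$, so a small relative error requires a very small absolute error.

\section{Analysis}
Until Section~\ref{sec:pro:cor}, we assume (\ref{eqn:cond}) and that $n$ is sufficiently large. Appendix~\ref{sec:app} shows that (\ref{eqn:cond}) implies
\begin{equation}\label{eqn:count}
k>n/7,\qquad m\leq3\binom nk(q^2-1)^k,\qquad m\leq d^2e^{-n/72}.
\end{equation}

\subsection{Sketch of the Proof}\label{sec:sketch}
Set aside the first site, and let $N=n-1$ and $D=q^N$. We generate $\psi$ as $g/\|g\|$, where $g=(g_a)_{a\in\Z_q}$ and the blocks $g_a\in\C^D$ are independent circular complex Gaussian vectors with covariance $I/D$. An operator on $\C^d$ is a $q\times q$ array of blocks. It belongs to $\V_k$ whenever each block is a sum of operators acting on at most $k-1$ of the last $N$ sites.

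For $u=(s,t)\in\Z_q^2$, the Weyl operator on $\C^q$ is $W_ue_j=e^{2\pi\mathrm{i}tj/q}e_{j+s}$. For $u\in(\Z_q^2)^N$, let $W_u$ be the tensor product, and let the weight $|u|$ be the number of sites at which $u$ is nonzero. These operators are unitary and satisfy
\[
\langle W_u,W_v\rangle=D\,\mathbf 1_{u=v},\qquad W_vW_uW_v^*=\chi(u,v)W_u ,
\]
where $\chi$ is a nondegenerate bicharacter that factors over the sites. Also, $W_u^*$ equals $W_{-u}$ and $W_uW_v$ equals $W_{u+v}$, up to scalars of modulus one.

Define a probability distribution $p$ on $(\Z_q^2)^N$ as follows. Choose $\ell\in\{k-3,k-2,k-1\}$ with probabilities $\frac14,\frac12,\frac14$, and then choose $u$ uniformly among the elements of weight $\ell$. Let $\Omega$ be the support of $p$, and let $\ph_v=\sum_up_u\chi(u,v)$. Since $p_u=p_{-u}$, the function $\ph$ is real and even, and $\ph_0=1$. Our sampling operator is
\begin{equation}\label{eqn:R}
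\Rt(X)=D\sum_{u\in\Omega}p_u\langle W_u,X\rangle W_u=\sum_v\ph_v\,W_vXW_v^* .
\end{equation}
The two expressions agree because, by Fourier inversion, both send $W_u$ to $D^2p_uW_u$. The first shows that the range of $\Rt$ is spanned by operators on at most $k-1$ sites. The second shows that $\Rt(X)^*=\Rt(X^*)$. We split the second sum as $\Rt=\Lt+\Et$, where
\[
\Lt(X)=\sum_{v\in\Bt}\ph_v\,W_vXW_v^*,\qquad \Bt=\{v:|v|\leq24\log n\}.
\]
Note that $\Bt=-\Bt$ and $|\Bt|\leq(q^2n)^{24\log n}=e^{o(n)}$.

Let $\Phi_a$ be the matrix with columns $W_vg_a$, $v\in\Bt$, let $\Lambda=\mathrm{diag}(\ph_v)_{v\in\Bt}$, and let
\[
M_a=\sum_{v\in\Bt}\ph_v\,(g_a^*W_v^*g_a)\,W_v-I .
\]
The adjoint of the term indexed by $v$ is the term indexed by $-v$, so $M_a$ is Hermitian. From the definitions,
\begin{equation}\label{eqn:L}
\Lt(g_ag_b^*)=\Phi_a\Lambda\Phi_b^*,\qquad \Lt(xg_b^*)g_b=(I+M_b)x\quad\textrm{for all } x\in\C^D .
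\end{equation}

The certificate is built in two rounds. The first places $\Rt(g_ag_b^*)/(q-1)$ in each off-diagonal block. The next theorem collects the estimates for this round. In it, $\St_a$ denotes the real subspace $\{x\in\C^D: g_a^*x\in\R\}$.

\begin{thm}\label{thm:first}
With probability at least $1-Ce^{-n}$, the following hold for all $a\neq b$:
\begin{align}
&\|g_a\|\leq\|\Phi_a\|\leq1+o(1),\qquad \|M_a\|=o(1),\qquad \|M_a\|_F\leq d/\sqrt m, \label{eqn:low}\\
&\|\Et(g_ag_b^*)\|\leq C/n, \label{eqn:high}\\
&\re\big(x^*\Rt(xg_a^*+g_ax^*)g_a\big)\geq\|x\|^2/15\quad\textrm{for all } x\in\St_a. \label{eqn:coercive}
\end{align}
\end{thm}

By (\ref{eqn:L}), $\Rt(g_ag_b^*)g_b=g_a+M_bg_a+\Et(g_ag_b^*)g_b$. The second round cancels the last two terms with the diagonal block $(a,a)$. The term $M_bg_a$ is easy, since $M_b$ is itself small and local. The remaining term is the subject of the next theorem.

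\begin{thm}\label{thm:second}
With probability at least $1-Ce^{-n}$, for all $a\neq b$ there is a Hermitian $Z_{ab}$ in the range of $\Rt$ such that
\[
Z_{ab}\,g_a=\Et(g_ag_b^*)g_b,\qquad \|Z_{ab}\|_F\leq Cd/\sqrt m,\qquad \|Z_{ab}\|\leq C/\sqrt n .
\]
\end{thm}

The spectral norm bound is the main point. An energy estimate alone gives a Frobenius norm of order $d^{3/2}/m$, which is exponentially large near the threshold. However, the correction is a linear function of the residual, that function depends on $g_a$ only, and the residual is still random through $g_b$. The energy estimate then bounds a covariance, and we can compare $Z_{ab}$ with a sum of Weyl operators that have independent Gaussian coefficients.

\subsection{Properties of the Linear Operator $\Rt$}
Let $\theta=e^{-1/12}$, so that $\theta<14/15$.

\begin{lemma}\label{lem:p}
We have $|\Omega|\leq m$ and
\[
\max_up_u\leq\frac Cm,\qquad |\ph_v|\leq\theta^{|v|}\ \textrm{ for all } v,\qquad \Big\|\sum_up_u\,W_u\otimes W_u^*\Big\|\leq\frac C{n^2}.
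\]
\end{lemma}
\begin{proof}
The bound on $|\Omega|$ is immediate. Since $n/7<k\leq2n/3$, each of the three numbers $\binom N\ell(q^2-1)^\ell$ is within a constant factor of $\binom nk(q^2-1)^k$. The bound on $p_u$ now follows from (\ref{eqn:count}).

For the other two bounds we use Maclaurin's inequality: if $y_i\geq0$ have average $\bar y$ and $S$ is a uniformly random set of $\ell$ indices, then $\E\prod_{i\in S}y_i\leq\bar y^{\,\ell}$. We also use $k-3\geq n/8$.

Draw $u$ from $p$, and let $S$ be the set of sites where it is nonzero. At one site, the average of $\chi(u_i,v_i)$ over $u_i\neq0$ is $1$ if $v_i=0$ and $-1/(q^2-1)$ otherwise. Since $q^2-1\geq3$,
\[
|\ph_v|\leq\Big(1-\frac{2|v|}{3N}\Big)^{k-3}\leq e^{-|v|/12}.
\]

At one site, $\sum_{u\in\Z_q^2}W_u\otimes W_u^*=qF$, where $F$ swaps the two factors. The average over $u\neq0$ is thus $(qF-I)/(q^2-1)$, with eigenvalues $1/(q+1)$ and $-1/(q-1)$. These operators commute across sites. Hence $\sum_up_uW_u\otimes W_u^*$ is Hermitian, and its eigenvalues have the form $\E\prod_{i\in S}x_i$ with each $x_i\in\{1/(q+1),-1/(q-1)\}$. For $q\geq3$ they are at most $2^{-(k-3)}$ in modulus.

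For $q=2$, generate $S$ by choosing two distinct sites $i_1,i_2$ and a set $S_0$ of $k-3$ other sites uniformly, and then adding each of $i_1,i_2$ to $S_0$ independently with probability $\frac12$. This gives
\[
\E\prod_{i\in S}x_i=\E\Big[\frac{1+x_{i_1}}2\cdot\frac{1+x_{i_2}}2\prod_{i\in S_0}x_i\Big].
\]
Suppose that $j$ of the $x_i$ equal $1/3$, the rest being $-1$. The expression in brackets vanishes unless $i_1$ and $i_2$ are among these $j$ sites, an event of probability at most $(j/N)^2$. Applying Maclaurin's inequality to $S_0$, we bound the modulus of the eigenvalue by $(j/N)^2e^{-(j-2)/12}\leq C/n^2$.
\end{proof}

The operator $\Rt$ is self-adjoint with eigenvalues $D^2p_u\in[0,CD^2/m]$. Therefore
\begin{equation}\label{eqn:R:energy}
\|\Rt(X)\|_F^2\leq\frac{CD^2}m\langle X,\Rt(X)\rangle\quad\textrm{for all } X .
\end{equation}

We record $\Et$ as a tensor with four indices:
\[
T_{ijst}=\frac1D\,\Et(e_se_t^*)_{ij}=\frac1D\sum_{v\notin\Bt}\ph_v\,(W_v)_{is}\,\overline{(W_v)_{jt}} .
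\]
A \emph{flattening} of $T$ is the matrix obtained by using a nonempty proper subset of the indices for the rows and the others for the columns.

\begin{lemma}\label{lem:flat}
Every flattening of $T$ has spectral norm at most $C/n^2$.
\end{lemma}
\begin{proof}
Up to transposition there are four cases.

\emph{One index against three.} By the orthogonality and unitarity of the $W_v$, the Gram matrix of the $D$ rows is $D^{-1}\sum_{v\notin\Bt}\ph_v^{\,2}$ times the identity. By Parseval's identity and (\ref{eqn:cond}), this scalar is at most $D\sum_up_u^2\leq CD/m\leq C/n^4$.

\emph{$(i,s)$ against $(j,t)$.} The vectorized matrices $W_v/\sqrt D$ are orthonormal, so the norm is $\max_{v\notin\Bt}|\ph_v|\leq\theta^{24\log n}=n^{-2}$.

\emph{$(i,j)$ against $(s,t)$.} This is the matrix of the map $(\Rt-\Lt)/D$. Its norm is at most $CD/m+|\Bt|/D$.

\emph{$(i,t)$ against $(j,s)$.} Write $\Et=\Rt-\Lt$. By the first expression in (\ref{eqn:R}), $\Rt$ contributes $\sum_up_u(W_u)_{ij}(W_u^*)_{ts}$, which is the last matrix in Lemma~\ref{lem:p}. Each term of $\Lt$ contributes $\ph_v/D$ times a unitary matrix. The norm is thus at most $C/n^2+|\Bt|/D$.

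The lemma follows because $|\Bt|/D$ is exponentially small.
\end{proof}

\subsection{Gaussian Inequalities}
We use three standard facts. Throughout, $\xi$ and $\zeta$ are independent standard complex Gaussian vectors.

\emph{Gaussian series.} For fixed matrices $A_s$ with at most $D^2$ rows and columns,
\begin{equation}\label{eqn:series}
\Big\|\sum_s\xi_sA_s\Big\|_{L^n}\leq C\sqrt n\,\nu,\qquad \nu^2=\max\Big(\Big\|\sum_sA_sA_s^*\Big\|,\Big\|\sum_sA_s^*A_s\Big\|\Big).
\end{equation}
Indeed, after splitting each $\xi_s$ into real and imaginary parts, Theorem~1.5 of \citet{Tropp12} shows that the norm exceeds $t$ with probability at most $2D^2e^{-t^2/(2\nu^2)}$. Integrating this tail gives (\ref{eqn:series}), since $\log D\leq Cn$.

\emph{Decoupling.} If $Q$ is a real-bilinear map with matrix values and $\E Q(\xi,\xi)=0$, then
\begin{equation}\label{eqn:decouple}
\|Q(\xi,\xi)\|_{L^n}\leq2\|Q(\xi,\zeta)\|_{L^n}.
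\end{equation}
By Jensen's inequality the left side is at most $\|Q(\xi,\xi)-Q(\zeta,\zeta)\|_{L^n}$. This difference equals $Q(\xi',\zeta')+Q(\zeta',\xi')$, where $\xi'=(\xi+\zeta)/\sqrt2$ and $\zeta'=(\xi-\zeta)/\sqrt2$ are again independent and standard.

\emph{Comparison.} If $G_1,G_2$ are centered real Gaussian vectors with $\mathrm{Cov}(G_1)\preceq\mathrm{Cov}(G_2)$, then $\E f(G_1)\leq\E f(G_2)$ for convex $f$. This is Jensen's inequality, because $G_2$ has the law of $G_1$ plus an independent centered vector.

The next lemma iterates (\ref{eqn:series}), a device due to \citet{HP93}; see also \citet{BLNvH25}.

\begin{lemma}\label{lem:chaos}
Contract any two indices of $T$ with $\xi$ and $\zeta$, and let $X$ be the resulting $D\times D$ matrix. Then $\|X\|_{L^n}\leq C/n$. The same holds if $\xi$ or $\zeta$ is conjugated.
\end{lemma}
\begin{proof}
Write $X=\sum_s\xi_sA_s(\zeta)$, with each $A_s$ linear in $\zeta$. Apply (\ref{eqn:series}) conditionally on $\zeta$. The parameter $\nu$ is the larger of the norms of the horizontal and vertical concatenations of the $A_s(\zeta)$. Each concatenation is a Gaussian series in $\zeta$, and its own parameter is the larger of the norms of two flattenings of $T$. A second use of (\ref{eqn:series}), with Lemma~\ref{lem:flat}, gives $\|X\|_{L^n}\leq Cn\cdot n^{-2}$. Conjugation does not change the law of $\xi$ or $\zeta$.
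\end{proof}

We pass from moments to probabilities by Markov's inequality: $\|X\|\leq e\|X\|_{L^n}$ except with probability $e^{-n}$.

\subsection{Proof of Theorem~\ref{thm:first}}
Diagonalizing the unitary $W_v$ shows that $g_a^*W_vg_a-\mathbf 1_{v=0}$ has the law of $D^{-1}\sum_j\omega_j(|\xi_j|^2-1)$ with $|\omega_j|=1$. By Bernstein's inequality and a union bound,
\[
|g_a^*W_vg_a-\mathbf 1_{v=0}|\leq n/\sqrt D\quad\textrm{for all } a \textrm{ and } v,
\]
except with probability $4qD^2e^{-n^2/C}\leq e^{-n}$. On this event, every entry of $\Phi_a^*\Phi_a-I$ and every Weyl coefficient of $M_a$ has modulus at most $n/\sqrt D$. Hence
\[
\max\big(\|\Phi_a^*\Phi_a-I\|,\|M_a\|\big)\leq|\Bt|\,n/\sqrt D=o(1),\qquad \|M_a\|_F^2\leq|\Bt|\,n^2\overset{(\ref{eqn:count})}{\leq}d^2/m .
\]
Since $g_a$ is a column of $\Phi_a$, this proves (\ref{eqn:low}).

For $a\neq b$, the matrix $\Et(g_ag_b^*)$ is the contraction of the indices $s,t$ of $T$ with $\sqrt D\,g_a$ and $\sqrt D\,\overline{g_b}$. Lemma~\ref{lem:chaos} gives
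\begin{equation}\label{eqn:high:moment}
\|\Et(g_ag_b^*)\|_{L^n}\leq C/n,
\end{equation}
and (\ref{eqn:high}) follows.

We turn to (\ref{eqn:coercive}). The matrix of the map $x\mapsto\Et(xg_a^*)g_a$ is a contraction of the indices $j,t$ of $T$, quadratic in $\sqrt D\,g_a$. It equals $\sum_{v\notin\Bt}\ph_v(g_a^*W_v^*g_a)W_v$, and $\tr W_v=0$ for $v\neq0$. Therefore
\begin{equation}\label{eqn:centered}
\E\big[\Et(xg_a^*)g_a\big]=0\quad\textrm{for every fixed } x .
\end{equation}
The matrix of $\bar x\mapsto\Et(g_ax^*)g_a$ is a contraction of the indices $j,s$. It is centered too, because $\E[g_ag_a^\top]=0$. By (\ref{eqn:decouple}) and Lemma~\ref{lem:chaos}, both matrices have norm at most $C/n$, except with probability $2e^{-n}$. So $\Et$ contributes $o(1)\|x\|^2$ to the left side of (\ref{eqn:coercive}), uniformly in $x$.

By (\ref{eqn:L}), the contribution of $\Lt$ is the real part of
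\[
x^*(I+M_a)x+(x^*g_a)^2+\sum_{v\in\Bt\setminus\{0\}}\ph_v\,(x^*W_vg_a)(x^*W_v^*g_a).
\]
For $x\in\St_a$ the middle term is nonnegative. By Lemma~\ref{lem:p}, the Cauchy--Schwarz inequality and $\Bt=-\Bt$, the sum has modulus at most $\theta\|\Phi_a^*x\|^2$. With (\ref{eqn:low}), the left side of (\ref{eqn:coercive}) is at least $(1-\theta-o(1))\|x\|^2\geq\|x\|^2/15$. A union bound over $a$ and $b$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:second}}
Fix $a\neq b$. The event (\ref{eqn:coercive}) for the index $a$ depends on $g_a$ only. On this event we define a real-linear map $\Zt_a$ from $\C^D$ to the Hermitian matrices in the range of $\Rt$. Off the event we set $\Zt_a=0$.

\subsubsection{Upper Bound for $\|Z_{ab}\|_F$}
Let $K(x)=\Rt(xg_a^*+g_ax^*)g_a$. Since $\Rt$ preserves Hermitian matrices, $K$ takes values in $\St_a$. By (\ref{eqn:coercive}), it is a bijection of $\St_a$ whose inverse has norm at most $15$. Given $y\in\C^D$, let $y'$ be its orthogonal projection onto $\St_a$ in $\C^D\cong\R^{2D}$, let $x\in\St_a$ solve $K(x)=y'$, and put
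\[
\Zt_a(y)=\Rt(xg_a^*+g_ax^*).
\]
Then $\Zt_a(y)g_a=y'$. For $X=xg_a^*+g_ax^*$ we have $\langle X,\Rt(X)\rangle=2\re(x^*y')\leq30\|y\|^2$. Thus (\ref{eqn:R:energy}) gives the energy bound
\begin{equation}\label{eqn:Z:energy}
\|\Zt_a(y)\|_F\leq\frac{CD}{\sqrt m}\,\|y\|\quad\textrm{for all } y\in\C^D .
\end{equation}

Let $y_{ab}=\Et(g_ag_b^*)g_b$ and $Z_{ab}=\Zt_a(y_{ab})$. The number
\[
g_a^*y_{ab}=\sum_{v\notin\Bt}\ph_v\,(g_a^*W_vg_a)(g_b^*W_v^*g_b)
\]
is real, because conjugation exchanges the terms $v$ and $-v$. So $y_{ab}\in\St_a$. On the event of Theorem~\ref{thm:first}, we therefore have $Z_{ab}g_a=y_{ab}$ and $\|y_{ab}\|\leq1$. The bound on $\|Z_{ab}\|_F$ follows from (\ref{eqn:Z:energy}).

\subsubsection{Upper Bound for $\|Z_{ab}\|$}
Condition on $g_a$, fix a matrix $G\in\C^{D\times D}$, and let $h=\xi/\sqrt D$ be an independent Gaussian vector. Expand
\[
\Zt_a(Gh)=\sum_{u\in\Omega}c_u(\xi)\,W_u .
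\]
The map $\xi\mapsto c(\xi)\in\C^\Omega$ is real-linear, and
\[
\|c(\xi)\|=\frac{\|\Zt_a(Gh)\|_F}{\sqrt D}\overset{(\ref{eqn:Z:energy})}{\leq}\frac{C\|G\|}{\sqrt m}\,\|\xi\| .
\]
Viewed as a real vector, $c(\xi)$ is thus a centered Gaussian whose covariance is dominated by that of $C\|G\|\zeta/\sqrt m$, where $\zeta$ is standard in $\C^\Omega$. By the comparison inequality, (\ref{eqn:series}) and the unitarity of the $W_u$,
\begin{equation}\label{eqn:convert}
\|\Zt_a(Gh)\|_{L^n}\leq\frac{C\|G\|}{\sqrt m}\Big\|\sum_{u\in\Omega}\zeta_uW_u\Big\|_{L^n}\leq C\|G\|\sqrt{\frac{n|\Omega|}m}\leq C\sqrt n\,\|G\| .
\end{equation}

Still conditioning on $g_a$, consider the real-bilinear map $Q(x,y)=\Zt_a(\Et(g_ax^*)y)$. We have $Z_{ab}=Q(g_b,g_b)$. Since $g_b$ is independent of $g_a$, (\ref{eqn:centered}) applied to $g_b$ shows that $Z_{ab}$ has conditional mean zero. We apply (\ref{eqn:decouple}) given $g_a$, and then (\ref{eqn:convert}) with $G=\Et(g_ag_b^*)$ given $g_a$ and $g_b$. Taking expectations over everything,
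\[
\|Z_{ab}\|_{L^n}\leq2\big\|\Zt_a\big(\Et(g_ag_b^*)h\big)\big\|_{L^n}\leq C\sqrt n\,\|\Et(g_ag_b^*)\|_{L^n}\overset{(\ref{eqn:high:moment})}{\leq}\frac C{\sqrt n}.
\]
Markov's inequality and a union bound over the pairs $(a,b)$ complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
On the events of Theorems~\ref{thm:first} and~\ref{thm:second}, define $Y$ by its blocks:
\[
Y_{ab}=\frac{\Rt(g_ag_b^*)}{q-1}\quad(a\neq b),\qquad Y_{aa}=-\frac1{q-1}\sum_{b\neq a}(M_b+Z_{ab}).
\]
This matrix is Hermitian. Every block is a combination of Weyl operators of weight at most $k-1$, because $24\log n\leq k-1$. So $Y\in\V_k$. By (\ref{eqn:L}),
\[
(Yg)_a=\frac1{q-1}\sum_{b\neq a}\Big[(I+M_b)g_a+\Et(g_ag_b^*)g_b-M_bg_a-Z_{ab}g_a\Big]=g_a ,
\]
that is, $Y\psi=\psi$.

\subsubsection{Bounds for the Spectrum of $Y$}
Let $\Gamma$ be the $q\times q$ matrix with zero diagonal and all other entries $1/(q-1)$. Let $\Phi$ be block diagonal with blocks $\Phi_a$. By (\ref{eqn:L}), (\ref{eqn:low}), (\ref{eqn:high}) and Theorem~\ref{thm:second},
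\[
\|Y-\Phi(\Gamma\otimes\Lambda)\Phi^*\|=o(1),\qquad\|\Phi\|\leq1+o(1).
\]
The matrix $\Gamma$ has the simple eigenvalue $1$, and its other eigenvalues equal $-1/(q-1)$. One diagonal entry of $\Lambda$ is $1$, and the others have modulus at most $\theta$. Hence $\|\Gamma\otimes\Lambda\|=1$, and $\Gamma\otimes\Lambda\preceq\theta I+zz^*$ for a unit vector $z$. It follows that $\|Y\|\leq2$ and
\[
Y\preceq(\theta+o(1))I+(\Phi z)(\Phi z)^*\preceq\tfrac{14}{15}I+(\Phi z)(\Phi z)^* .
\]
So $Y$ has at most one eigenvalue above $14/15$, counted with multiplicity. Since $Y\psi=\psi$, the spectrum of $Y$ on $\psi^\perp$ lies in $[-2,14/15]$. This proves (\ref{eqn:Y:gap}).

\subsubsection{Upper Bound for $\|Y\|_F$}
For $a\neq b$, (\ref{eqn:L}), (\ref{eqn:low}) and (\ref{eqn:high}) give $\|\Rt(g_ag_b^*)\|\leq2$. Then
\[
\|\Rt(g_ag_b^*)\|_F^2\overset{(\ref{eqn:R:energy})}{\leq}\frac{CD^2}m\,g_a^*\Rt(g_ag_b^*)g_b\leq\frac{Cd^2}m .
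\]
The diagonal blocks satisfy the same bound, by (\ref{eqn:low}) and Theorem~\ref{thm:second}. Thus $\|Y\|_F\leq\kappa d/\sqrt m$ for a constant $\kappa$. Since $\langle Y,X\rangle=\langle Y,\P_k(X)\rangle$, the Cauchy--Schwarz inequality gives (\ref{eqn:Y:energy}). \qed

\subsection{Proof of Corollary~\ref{cor:threshold}}\label{sec:pro:cor}
Let $k_1=k_0+\lceil10\log n\rceil$. By Appendix~\ref{sec:app}, $k_1\leq2n/3$ for large $n$, and
\[
m_{k_1}\geq(3/2)^{10\log n}\,m_{k_0}\geq n^4d .
\]
So Theorem~\ref{thm:main} applies with $k_1$, and provides $Y\in\V_{k_1}\subseteq\V_k$ for all $k\geq k_1$. If a state $\sigma$ has the same $k$-body marginals as $\psi\psi^*$, then
\[
\tfrac1{15}(1-\psi^*\sigma\psi)\leq\langle I-Y,\sigma\rangle=\langle I-Y,\psi\psi^*\rangle=0 .
\]
This forces $\sigma=\psi\psi^*$ and proves (i).

For (ii), the pure states form a connected real-analytic manifold of dimension $2d-2$. The analytic map $\P_k$ sends it into an affine space of dimension $m_k-1<2d-2$. The differential attains its maximal rank on an open set of full measure. By the constant rank theorem, the fiber through each point of that set contains a manifold of positive dimension. \qed

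\subsection{Proof of Theorem~\ref{thm:generic}}
We adapt the stress matrix argument for generic global rigidity \citep{Connelly05,GHT10}, with the Hamiltonian $I-Y$ as the stress.

Identify $\C^d$ with $\R^{2d}$, and identify the Hermitian part of $\V_k$ with $\R^m$ through an orthonormal basis. The map $f(x)=\P_k(xx^*)$ is polynomial. Its Jacobian $J(x)$ satisfies $\langle H,J(x)y\rangle=2\re(y^*Hx)$ for Hermitian $H\in\V_k$. Therefore
\begin{equation}\label{eqn:stress}
J(x)^\top H=0\iff Hx=0 .
\end{equation}
Let $\varrho$ be the maximal rank of $J(x)$. It is attained outside the zero set of a nonzero polynomial, hence almost everywhere.

\emph{Step 1: for almost every $x$, some Hermitian $H\in\V_k$ has kernel $\C x$.} By Theorem~\ref{thm:main}, applied with $k_1$, this holds on a set of positive measure. Choose $x_0$ in that set with $\mathrm{rank}\,J(x_0)=\varrho$, a corresponding $H_0$, and a nonsingular $\varrho\times\varrho$ submatrix of $J(x_0)^\top$. In the system $J(x)^\top H=0$, keep the $\varrho$ selected equations, fix the unselected coordinates of $H$ at their values in $H_0$, and solve by Cramer's rule. This defines a rational function $H(x)$ with $H(x_0)=H_0$.

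Wherever the selected minor is nonzero, the selected equations imply the others, because the rank is at most $\varrho$. So $H(x)x=0$ almost everywhere. Some minor of order $d-1$ of the matrix $H(x)$ is nonzero at $x_0$, and hence almost everywhere. This proves the claim.

\emph{Step 2: for almost every $x$, $f(y)=f(x)$ implies $\mathrm{range}\,J(y)\subseteq\mathrm{range}\,J(x)$.} Extend $f$ to a polynomial map $\C^{2d}\to\C^m$, and let $V$ be the Zariski closure of its image. The real points are Zariski dense in $\C^{2d}$, so the extended Jacobian still has maximal rank $\varrho$. Thus $V$ is an irreducible variety of dimension $\varrho$.

The singular locus of $V$ is a proper subvariety, so some polynomial vanishes on it but not on all of $V$. The composition of this polynomial with $f$ is not identically zero. Hence, for almost every real $x$, the point $f(x)$ is smooth and $J(x)$ has rank $\varrho$. The tangent space of $V$ at $f(x)$ then has dimension $\varrho$. It contains the complex range of $J(y)$ for every $y$ with $f(y)=f(x)$, and so it equals the complex range of $J(x)$. For real $y$, the inclusion of the real ranges follows.

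Now let $x$ satisfy both claims, and suppose $f(y)=f(x)$. Take $H$ from Step 1. By (\ref{eqn:stress}) and Step 2, $J(y)^\top H=0$, so $Hy=0$ and $y\in\C x$. Since $I\in\V_k$, we also have $\|y\|=\|x\|$, and thus $yy^*=xx^*$. This uniqueness property is invariant under scaling of $x$, so it holds for almost every unit vector. \qed

\subsection{Proof of Theorem~\ref{thm:relative}}
For a state $\sigma$, (\ref{eqn:Y:gap}) and (\ref{eqn:Y:energy}) give
\[
\tfrac1{15}(1-\psi^*\sigma\psi)\leq\langle I-Y,\sigma\rangle=\langle Y,\psi\psi^*-\sigma\rangle\leq\kappa\|\sigma-\psi\psi^*\|_{(k)},
\]
which is (\ref{eqn:fidelity}).

Next, write $\Delta=B_*-\tau\psi\psi^*$, $s=\|\Delta\|_{(k)}$ and $t=\tr(B_*)-\psi^*B_*\psi\geq0$. The optimality condition of (\ref{eqn:opt}), tested at the feasible point $\tau\psi\psi^*$, reads
\[
\frac{d^2}m\langle\P_k(B_*-A),\Delta\rangle+\lambda\tr(\Delta)\leq0 .
\]
By the Cauchy--Schwarz inequality, it implies
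\begin{equation}\label{eqn:optimality}
s^2+\lambda\tr(\Delta)\leq\varepsilon s .
\end{equation}
The certificate bounds the trace from below:
\begin{equation}\label{eqn:trace}
\tr(\Delta)=\langle I-Y,B_*\rangle+\langle Y,\Delta\rangle\geq t/15-\kappa s .
\end{equation}
Together these give $s^2+\lambda t/15\leq(\varepsilon+\kappa\lambda)s$. Hence
\[
s\leq\varepsilon+\kappa\lambda,\qquad t\leq\frac{15(\varepsilon+\kappa\lambda)^2}{4\lambda}.
\]
Finally, (\ref{eqn:optimality}) gives $\tr(\Delta)\leq\varepsilon^2/(4\lambda)$, and (\ref{eqn:trace}) gives $\tr(\Delta)\geq-\kappa(\varepsilon+\kappa\lambda)$. So $|\tr(\Delta)|\leq(\varepsilon+\kappa\lambda)^2/\lambda$. Adding the bound on $t$ yields (\ref{eqn:relative}). \qed

\section{Conclusion and Future Work}
We have shown that a typical pure state is determined by its marginals within $O(\log n)$ sites of the point where they first contain enough parameters. For qubits, this lowers the sufficient fraction of sites from one half to the optimal value $\alpha_2\approx0.189$. One energy estimate for the dual certificate yields both its existence and the stability of the reconstruction.

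Three questions remain. The first is whether the window of $10\log n$ sites can be reduced to a constant, which in our approach would require avoiding the factor $\sqrt n$ in (\ref{eqn:series}). The second concerns random states of rank $r$, for which counting suggests a threshold near $m_k=rd$. The third is the exact size of the exceptional set for determination among all states, which Section~\ref{sec:com} relates to the existence of $k$-uniform states.

\appendix
\section{Derivation of (\ref{eqn:k0}) and (\ref{eqn:count})}\label{sec:app}
Let $t_j=\binom nj(q^2-1)^j$. For $1\leq j\leq2n/3$,
\[
\frac{t_j}{t_{j-1}}=(q^2-1)\frac{n-j+1}j\geq\frac32 .
\]
Therefore $m_k\leq3t_k$ and $m_k\geq\frac32m_{k-1}$ for $1\leq k\leq2n/3$. If $1\leq k\leq n/7$, then
\[
m_k\leq\Big(\frac{enq^2}k\Big)^k\leq(7eq^2)^{n/7}<q^n,
\]
because $7e<32\leq q^5$. So (\ref{eqn:cond}) forces $k>n/7$. Next, $m_k/d^2$ is the probability that a binomial variable with parameters $n$ and $1-q^{-2}\geq3/4$ is at most $k$. For $k\leq2n/3$, Hoeffding's inequality bounds it by $e^{-n/72}$. This proves (\ref{eqn:count}).

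Since $m_k\geq q^{2k}$, we have $k_0\leq\lceil n/2\rceil+1$. Let $\varphi(\alpha)$ be the left side of (\ref{eqn:alpha}). It satisfies $\varphi(0)=0$, $\varphi(1/2)>\log q$, and $\varphi'\geq\log(3/2)$ on $(0,2/3]$. By Stirling's formula and $t_k\leq m_k\leq3t_k$,
\[
\log m_k=n\varphi(k/n)+O(\log n)\quad\textrm{for } k\leq2n/3 .
\]
Applying this to $m_{k_0-1}<2d-1\leq m_{k_0}$ gives (\ref{eqn:k0}).

\end{document}
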